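\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}_n}
\newcommand{\Wd}{\widetilde{W}}
\newcommand{\Wo}{\widehat{W}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Convergence Theorem for an Influence Network Model of Expressed and Private Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pressure to conform can separate what people say from what they think. Ye, Qin, Govaert, Anderson and Cao modelled this effect by giving each member of an influence network a private and an expressed opinion. Their main theorem concerns strongly connected, aperiodic networks in which all susceptibility and resilience parameters lie in $(0,1)$. It states that the opinions converge exponentially fast, and that the limit is given by two explicit positive row-stochastic matrices. We give a short, self-contained proof of the whole theorem. When private and expressed opinions are read at the same time step, each round of discussion shrinks the largest distance from equilibrium by an explicit factor, and two scalar inequalities show this. One geometric series, used twice, handles the limit matrices. No eigenvalues, auxiliary graph on $2n$ nodes or block inversion are needed. Aperiodicity is never used, and strong connectedness is used only for positivity.
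\end{abstract}

\section{Introduction}

People in a group may voice a view that they privately reject, as Asch's experiments showed \cite{asch}. Ye, Qin, Govaert, Anderson and Cao \cite{ye} proposed a network model of this behaviour. In each round of discussion, an individual first revises a private opinion in light of what others have said, and then expresses a compromise between that opinion and the local public opinion. Their analysis of the steady state rests on a convergence theorem \cite[Theorem~1]{ye}, which also identifies the final opinions. The aim of this paper is to prove that theorem as simply as possible.

\subsection{Existing Work}

\textit{The Original Proof.} For $n$ individuals, the argument in \cite{ye} stacks the current private opinions with the \emph{previous} expressed opinions. The resulting $2n\times 2n$ system matrix $P$ has $n$ rows that sum to one, so its stability cannot be read from its row sums. The authors show that the graph of $P$ is strongly connected and aperiodic, and quote the fact that an irreducible substochastic matrix with a deficient row has spectral radius below one. They then invert $I_{2n}-P$ by Schur complements, and use four Neumann series to obtain the required invertibility and positivity \cite[Lemmas~1--3]{ye}. The same staggered state and $2n$-node graph underlie the recent analysis of a related bounded confidence model \cite{song}.

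\textit{The Friedkin--Johnsen Model.} The model of \cite{ye} extends that of Friedkin and Johnsen \cite{fj}, whose theory is surveyed in \cite{tutorial}. That theory offers a second route to the stability of $P$: one can regard $P$ as a Friedkin--Johnsen matrix on $2n$ nodes and apply the reachability criterion of \cite{parsegov}. A quantitative form of the criterion \cite[Theorem~5]{ptcf} is proved by following deficits in row sums along walks, and is the closest in spirit to our estimate. This route moves the stability argument into the cited result. The formulas for the two limit matrices, and their positivity, must still be established.

\textit{Variants.} Asynchronous updating is studied in \cite{xia}. Signed versions, including convergence results under relaxed connectivity, are reviewed in \cite{wu}. We have not compared our argument with the convergence proofs for those variants, and we claim no priority for weakening the hypotheses of \cite{ye}.

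\subsection{Contributions of This Paper}

Our contribution is a proof, built on two observations.

First, the need for a stability theorem comes from the staggered state. If the two opinions are read at the \emph{same} time step, then a single round is a contraction in the maximum norm. Stubbornness shrinks an individual's private error, and resilience passes part of that gain to the same individual's expressed error. Nothing has to travel through the network. Feeding a bound for a freshly updated coordinate into the next update is a classical device, familiar from Sassenfeld's criterion for the Gauss--Seidel iteration \cite{sassenfeld}.

Second, both limit matrices have the form $(I_n-\Theta A)^{-1}(I_n-\Theta)$, with $\Theta$ diagonal and $A$ row-stochastic. One lemma therefore treats both, and the equilibrium can be checked by substitution. This lemma is a standard fact about the Friedkin--Johnsen model \cite{tutorial,ptcf}, and its series argument also occurs in \cite{ye}. We include its brief proof, so that no result is imported.

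Together, these observations remove the $2n$-node graph, the spectral radius theorem and the block inversion. They also give an explicit rate of convergence, valid on any network in which every individual has nonzero stubbornness and nonzero resilience.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} states and interprets the results, and Section~\ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{The Model of Opinion Evolution Under Pressure to Conform}\label{sec:model}

\textit{Notations:} Let $\mathcal I=\{1,\dots,n\}$, let $I_n$ be the identity matrix, and let $\one$ be the vector of ones. Inequalities such as $A\ge0$ and $A>0$ are entrywise. We call $A\ge 0$ row-stochastic if $A\one=\one$. The extreme entries of a vector $z$ are $z_{\min}$ and $z_{\max}$, and $\|z\|=\max_i|z_i|$. The induced matrix norm is $\|A\|=\max_i\sum_j|a_{ij}|$.

\textit{Graphs:} For an $n\times n$ matrix $A\ge0$, the graph $\mathcal G[A]$ has node set $\mathcal I$ and an edge from $j$ to $i$ whenever $a_{ij}>0$. It is strongly connected if each node can be reached from each other node along a directed path.

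Individual $i$ has a private opinion $y_i(t)\in\mathbb R$, an expressed opinion $\hat y_i(t)\in\mathbb R$, a \emph{susceptibility} $\lambda_i\in[0,1]$ and a \emph{resilience} $\phi_i\in[0,1]$. The number $1-\lambda_i$ is the individual's \emph{stubbornness}. Two row-stochastic matrices are given: $W$ holds the weights of interpersonal influence, and $M$ holds the weights that form each individual's local public opinion. For $t=0,1,\dots$, the model of \cite{ye} is
\begin{align}
y_i(t+1)&=\lambda_i\Big(w_{ii}y_i(t)+\sum_{j\ne i}w_{ij}\hat y_j(t)\Big)+(1-\lambda_i)y_i(0),\label{eq:private}\\
\hat y_i(t+1)&=\phi_i\,y_i(t+1)+(1-\phi_i)\sum_{j}m_{ij}\hat y_j(t).\label{eq:expressed}
\end{align}
The default initialisation in \cite{ye} is $\hat y(0)=y(0)$. We allow any $\hat y(0)$.

\subsection{The Networked System Dynamics}

Write $\Lambda=\diag(\lambda_i)$, $\Phi=\diag(\phi_i)$ and $W=\Wd+\Wo$, where $\Wd$ is the diagonal part of $W$. For $t\ge1$, Eqs.~\eqref{eq:private} and \eqref{eq:expressed} give the staggered system studied in \cite{ye},
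\begin{equation}\label{eq:system}
\begin{bmatrix}y(t+1)\\ \hat y(t)\end{bmatrix}
=P\begin{bmatrix}y(t)\\ \hat y(t-1)\end{bmatrix}
+\begin{bmatrix}(I_n-\Lambda)y(0)\\ 0\end{bmatrix},
\end{equation}
where
\begin{equation}\label{eq:P}
P=\begin{bmatrix}P_{11}&P_{12}\\ P_{21}&P_{22}\end{bmatrix}
=\begin{bmatrix}\Lambda(\Wd+\Wo\Phi)&\Lambda\Wo(I_n-\Phi)M\\ \Phi&(I_n-\Phi)M\end{bmatrix}.
\end{equation}
We need these blocks only to state the limit in its original form. The convergence argument works directly with Eqs.~\eqref{eq:private} and \eqref{eq:expressed}.

\section{Analysis of the Opinion Dynamical System}\label{sec:analysis}

The following assumption collects the hypotheses of \cite{ye}, with aperiodicity left out.

\begin{assumption}\label{assm}
The graph $\mathcal G[W]$ is strongly connected, $\mathcal G[M]$ has the same edges as $\mathcal G[W]$, and $\lambda_i,\phi_i\in(0,1)$ for all $i\in\mathcal I$.
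\end{assumption}

\subsection{Convergence}

\begin{theorem}[Exponential Convergence]\label{thm:main}
Let $W$ and $M$ be row-stochastic, and let $\lambda_i\in[0,1)$ and $\phi_i\in(0,1]$ for all $i\in\mathcal I$.
\begin{enumerate}
\item[(i)] The matrices
\[
S=(I_n-P_{22})^{-1}P_{21},\qquad R=\big(I_n-(P_{11}+P_{12}S)\big)^{-1}(I_n-\Lambda)
\]
exist and are row-stochastic. Under Assumption~\ref{assm}, both are positive.
\item[(ii)] Every solution of Eqs.~\eqref{eq:private} and \eqref{eq:expressed} converges exponentially fast to
\[
y^*=Ry(0),\qquad \hat y^*=Sy^*.
\]
More precisely, $d(t)=\max\{\|y(t)-y^*\|,\ \|\hat y(t)-\hat y^*\|\}$ satisfies
\begin{equation}\label{eq:rate}
d(t+1)\le q\,d(t)\quad\text{for all }t\ge0,\qquad q=1-\min_{i\in\mathcal I}\phi_i(1-\lambda_i)<1.
\end{equation}
\end{enumerate}
\end{theorem}

By Eq.~\eqref{eq:rate}, the left side of Eq.~\eqref{eq:system} is within $q^td(0)$ of its limit. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{ye} in full.

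The product $\phi_i(1-\lambda_i)$ is the weight that individual $i$'s initial opinion receives directly in each new statement that he or she makes. Thus \emph{the opinions settle because every statement is partly anchored to a fixed opinion}, whatever the network may be. The network determines whose initial opinions contribute to the limit, and how much. Part (ii) also covers the global public opinion $M=\one\one^\top/n$. It further covers individuals with $\lambda_i=0$ and $\phi_i=1$, who represent Asch's confederates in \cite{ye} and require a separate calculation there.

\begin{remark}
The role of the time shift can be seen in matrix form. The private and the expressed updates have linear parts
\[
E_1=\begin{bmatrix}\Lambda\Wd&\Lambda\Wo\\ 0&I_n\end{bmatrix},\qquad
E_2=\begin{bmatrix}I_n&0\\ \Phi&(I_n-\Phi)M\end{bmatrix}.
\]
The staggered system uses $P=E_1E_2$, which has norm $1$. A round taken in its natural order uses $E_2E_1$, whose row sums are $\lambda_i$ and $1-\phi_i(1-\lambda_i)$, and which has norm $q$.
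\end{remark}

\begin{remark}
The bound in Eq.~\eqref{eq:rate} can be attained when $\hat y(0)$ is free. Suppose that $w_{ii}=0$, $\lambda_i=\lambda$ and $\phi_i=\phi$ for all $i$, and take $y(0)=0$ and $\hat y(0)=\one$. Induction gives $\hat y(t)=q^t\one$ and $y(t+1)=\lambda q^t\one$. Since $\lambda\le q$, we have $d(t)=q^t$.
\end{remark}

\subsection{Discrepancies and Persistent Disagreement}

The other theorem of \cite{ye} describes the disagreement that remains in the limit. We include it to show that it follows from Theorem~\ref{thm:main} without any of the machinery that has been removed.

\begin{theorem}[{cf.\ \cite[Theorem~2]{ye}}]\label{thm:disagree}
Let Assumption~\ref{assm} hold. If $y(0)$ is not a multiple of $\one$, then
\begin{equation}\label{eq:chain}
y(0)_{\min}<y^*_{\min}<\hat y^*_{\min}<\hat y^*_{\max}<y^*_{\max}<y(0)_{\max}.
\end{equation}
For each fixed set $\mathcal J\subset\mathcal I$ of $m$ individuals, with $0<m<n$, the vectors $y(0)\in\mathbb R^n$ for which $y_i^*=\hat y_i^*$ for all $i\in\mathcal J$ form a subspace of dimension $n-m$.
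\end{theorem}

The remaining case $m=n$ is settled by Eq.~\eqref{eq:chain}: the equality $y^*=\hat y^*$ requires an initial consensus. So, under Assumption~\ref{assm} and with $n\ge2$, almost every $y(0)$ leaves each individual saying something other than what he or she thinks.

\section{Conclusions}\label{sec:con}

The convergence theorem of \cite{ye} follows from one geometric series and two scalar inequalities, once private and expressed opinions are read at the same time step. The contraction requires $\lambda_i<1$ and $\phi_i>0$ for every individual. Otherwise $q=1$ and convergence can depend on the network. In particular, the separate consensus result for $\Lambda=I_n$ in \cite[Corollary~1]{ye} lies outside the hypotheses of the theorem and is not reproved here.

\appendix

\section{Preliminaries}

\begin{lemma}\label{lem}
Let $A$ be row-stochastic, and let $\Theta=\diag(\theta_i)$ with all $\theta_i\in[0,1)$. Then
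\[
F(\Theta,A)=(I_n-\Theta A)^{-1}(I_n-\Theta)
\]
exists and is row-stochastic. It is positive if $\mathcal G[\Theta A]$ is strongly connected.
\end{lemma}

\begin{proof}
Since $\|\Theta A\|=\max_i\theta_i<1$, we have $(I_n-\Theta A)^{-1}=\sum_{k\ge0}(\Theta A)^k\ge0$, and so $F\ge0$. The identity $(I_n-\Theta A)\one=(I_n-\Theta)\one$ gives $F\one=\one$. A path of length $k\ge0$ from $j$ to $i$ in $\mathcal G[\Theta A]$ gives $f_{ij}\ge[(\Theta A)^k]_{ij}(1-\theta_j)>0$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) By Lemma~\ref{lem}, $S=F(I_n-\Phi,M)$ exists and is row-stochastic. By its definition,
\begin{equation}\label{eq:S}
S=\Phi+(I_n-\Phi)MS.
\end{equation}
Hence $P_{11}+P_{12}S=\Lambda B$, where $B=\Wd+\Wo S$. Since $B\ge0$ and $B\one=W\one=\one$, Lemma~\ref{lem} shows that $R=F(\Lambda,B)$ also exists and is row-stochastic.

Under Assumption~\ref{assm}, $\mathcal G[(I_n-\Phi)M]$ has the same edges as $\mathcal G[W]$, so $S>0$. For $i\ne j$ we have $\lambda_ib_{ij}\ge\lambda_iw_{ij}s_{jj}$. Thus $\mathcal G[\Lambda B]$ is strongly connected too, and $R>0$.

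\medskip
\noindent(ii) The formula $R=F(\Lambda,B)$ and Eq.~\eqref{eq:S} give, respectively,
\[
y^*=\Lambda(\Wd y^*+\Wo\hat y^*)+(I_n-\Lambda)y(0),\qquad
\hat y^*=\Phi y^*+(I_n-\Phi)M\hat y^*.
\]
Subtract these from Eqs.~\eqref{eq:private} and \eqref{eq:expressed}. The terms in $y(0)$ cancel, and $W$ and $M$ are row-stochastic, so for every $i$,
\begin{align*}
|y_i(t+1)-y_i^*|&\le\lambda_i\,d(t),\\
|\hat y_i(t+1)-\hat y_i^*|&\le\phi_i\lambda_i\,d(t)+(1-\phi_i)\,d(t),
\end{align*}
where the second line uses the first. Since $\lambda_i\le\phi_i\lambda_i+1-\phi_i\le q$, we obtain $d(t+1)\le q\,d(t)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:disagree}}

The matrices $R$ and $S$ are products of invertible matrices and fix $\one$, so they send nonconstant vectors to nonconstant vectors. They are also positive and row-stochastic. Hence, for nonconstant $z$, every entry of $Rz$ and of $Sz$ lies strictly between $z_{\min}$ and $z_{\max}$. Applying these facts to $y^*=Ry(0)$ and then to $\hat y^*=Sy^*$ proves Eq.~\eqref{eq:chain}.

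Let $S_{\mathcal J}$ be the principal submatrix of $S$ indexed by $\mathcal J$. Since $S$ is positive and row-stochastic and $m<n$, we have $\|S_{\mathcal J}\|<1$, so $I_m-S_{\mathcal J}$ is invertible. The $m$ rows of $I_n-S$ indexed by $\mathcal J$ are therefore linearly independent, and so are the same rows of $(I_n-S)R$. As $y^*-\hat y^*=(I_n-S)Ry(0)$, the set in question is the common kernel of these rows, which has dimension $n-m$. \hfill$\square$

\end{document}
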